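# The Price of Robustness in Learning with Additional Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann and Stephan call a class of recursive functions robustly learnable if one machine learns it with every oracle that describes the class in a prescribed way: as a list, a predictor, a one-sided classifier or a martingale. This paper asks whether insisting on one machine costs anything. If every admissible oracle permits some machine to learn the class, is the class robustly learnable?

The question is settled for all four types of oracles and six learning criteria. For lists, classifiers and martingales the answer is always yes. For predictors it is yes under finite, Popperian, finite Popperian and next-value learning.

For explanatory and behaviourally correct learning from predictors the answer is no. There is a class such that each of its predictors suffices to learn all recursive functions, while every finite set of machines fails on the class itself with some predictor. Furthermore, for every $k\ge1$ some class requires exactly $k$ machines.

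## 1 Introduction

In inductive inference [3, 7] a machine reads the values of a recursive function and has to find a program for it. Kaufmann and Stephan [11] give the machine an oracle which describes the class $S$ from which the function is drawn. Many oracles describe the same class, and they demand robustness: the machine is chosen first and must then work with each of these oracles. The present paper compares the two orders of the quantifiers,
$$(\exists M)(\forall O)\,[M^O\text{ learns }S]\qquad\text{and}\qquad(\forall O)(\exists M)\,[M^O\text{ learns }S].$$
If a class satisfies only the second statement, then the information needed to learn it is always present, but no single method extracts it. Three lines of earlier work bear on whether this can happen.

The first is learning with a fixed oracle [1, 6, 15]. Adleman and Blum [1] showed that exactly the high oracles allow all recursive functions to be learned in the limit. A machine which must work with all oracles of a Turing degree, however, gains nothing from them [11, Theorem 2.1]. So for degrees the two orders are as far apart as possible. For the four types of oracles which describe $S$, no such example is given in [11]. The negative results there on learning in the limit (Theorems 3.2, 4.3, 5.5 and 6.1) all exhibit one admissible oracle with which no machine succeeds. It is shown below that this method of proof is complete for lists, classifiers and martingales, and incomplete for predictors.

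The second line obtains uniform procedures from generic oracles. Examples are Selman's theorem on enumerations [14] and the work of Ash, Knight, Manasse and Slaman [2] and of Chisholm [5] on copies of structures. The positive results below combine this method with the locking argument of Blum and Blum [3], a version of which also underlies [11, Theorem 2.1]. For lists the combination is direct. For classifiers an additional compactness argument is needed, since a classifier does not hand over any member of $S$.

The third line concerns reductions which exist only nonuniformly. Jockusch [10] found such reductions between classes of bounded diagonally nonrecursive functions. Greenberg, Miller and Nies [8] gave a problem whose solutions all compute bounded diagonally nonrecursive functions, although no finite set of algorithms achieves this for a fixed bound. In contrast, Jockusch's method [9] of proving an oracle high, by searching it for members of certain $\Pi^0_1$ classes, yields a single algorithm in its applications in [11] and [12]. The main construction below modifies this method so that the search can be misled, but only by an oracle which is high for another reason.

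Recursion-theoretic notation follows Soare [17]. REC is the class of all total recursive functions, and $S,U$ denote nonempty subclasses of it. $\mathbb N^*$ is the set of finite strings of natural numbers, $\lambda$ is the empty string, $\preceq$ is the prefix relation, and $f{\restriction}n=f(0)\ldots f(n-1)$. The numbering $\varphi_e$ is acceptable, and $M_0,M_1,\ldots$ are the oracle machines. An array is a total function $A$ of two arguments, and $A_r$ is its $r$-th row.

The criteria are the five from [11] together with BC [4]. With the oracle it is given, a learner must halt on every string. It learns a class if it learns each member.

**Explanatory Learning (Ex):** On almost all prefixes of $f$ the learner outputs one and the same index of $f$.

**Behaviourally Correct Learning (BC):** On almost all prefixes of $f$ the learner outputs some index of $f$.

**Finite Learning (Fin):** Apart from the symbol "?", the learner produces exactly one output value on the prefixes of $f$, and this value is an index of $f$.

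**Popperian Learning (PEx, PFin):** These are Ex and Fin with the requirement that every output other than "?", on any input, is an index of a total function.

**Predicting the Next Value (NV):** For almost all $n$ the learner outputs $f(n)$ on input $f{\restriction}n$.

For a criterion $I$ and an oracle $O$, let $I[O]$ consist of the classes which some machine $I$-learns with $O$. For a type of oracles, $I[\mathrm{Type}]$ consists of the classes $S$ which one machine $I$-learns with all oracles of this type for $S$. The nonrobust counterpart is
$$I\langle\mathrm{Type}\rangle=\{S: S\in I[O]\text{ for every oracle }O\text{ of this type for }S\}.$$
The *multiplicity* of $S\in I\langle\mathrm{Type}\rangle$ is the least size of a set of machines such that, with each admissible oracle, one of them learns $S$. It is $\infty$ if no finite set suffices. Thus robust learnability means multiplicity 1. Unlike in team learning [16], the successful machine may depend on the oracle but not on the function.

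The four types and the results on them are as follows.

**List:** A list of $S$ is an array whose set of rows is $S$. For all six criteria, $I\langle\mathrm{List}\rangle=I[\mathrm{List}]$.

**Predictor:** A predictor for $S$ is a total function $P:\mathbb N^*\to\mathbb N$ which NV-learns $S$. Under Ex and BC every multiplicity $1,2,\ldots,\infty$ occurs. Under the other criteria robustness is no restriction.

**Classifier:** A classifier for $S$ is a function $C:\mathbb N^*\to\{0,1\}$ such that an arbitrary total function $g$ is in $S$ iff $C(g{\restriction}n)=1$ for almost all $n$. For all six criteria, $I\langle\mathrm{Classifier}\rangle=I[\mathrm{Classifier}]$. The same method shows that, for dense classes of $\{0,1\}$-valued functions, classifiers are as helpful as lists under Ex and BC.

**Martingale:** A martingale $m$ starts with $m(\lambda)=1$. At each $\sigma$ it selects a number $a$ and a rational stake $q$ with $0\le q<m(\sigma)$, and it gains $q$ on $\sigma a$ and loses $q$ on every other $\sigma b$. It is a martingale for $S$ if it is unbounded along each $f\in S$. For all six criteria, $I\langle\mathrm{Martingale}\rangle=I$.

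Definitions and theorem numbers from [11] refer to its report version. The journal version has a fifth type, identifiers, which is not treated here.

Two known facts are used.

**(F1)** Call a function *dominating* if it is almost everywhere at least as large as each recursive function. One machine Ex-learns REC with every dominating function as oracle ([1]; see the proof of [11, Theorem 2.3]). An oracle computes a dominating function iff it is high [13].

**(F2)** Call an array a *cover* of $S$ if every member of $S$ is among its rows. The other rows need not be recursive. Fixed algorithms translate covers of $S$ into predictors for $S$ and back, by the constructions in [11, Section 4]. From a cover $A$, predict $A_r(|\sigma|)$ for the least $r\le|\sigma|$ with $\sigma\preceq A_r$, and predict 0 if there is none. From a predictor, form one row for each string by extending the string with the successive predictions.

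Section 2 provides the tool for the positive results. Each type of oracle then has its own section.

## 2 Robust Learning from Generic Oracles

The plan is to find a machine which succeeds with typical oracles and to simulate it with an arbitrary admissible oracle.

A *frame* is a product $X$ of countably many nonempty countable discrete spaces, together with a continuous map $\xi\mapsto O_\xi$ from $X$ to oracles. The Baire category theorem holds in $X$. A *condition* is a subset of $X$ obtained by fixing finitely many coordinates. A class $U$ is *generically $I$-learnable* in the frame if $U\in I[O_\xi]$ for a comeager set of points $\xi$.

A *piece* is a finite partial function $u$. The notation $M^u(\sigma)=e$ means that the computation halts with output $e$ and asks only queries in the domain of $u$. A condition $p$ *allows* $u$ if $u\subseteq O_\xi$ for some $\xi\in p$. It *avoids* a set $W$ of pieces if it allows no member of $W$. Finally, $W$ *hits* a set $\mathcal K$ of conditions if no member of $\mathcal K$ avoids $W$.

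**Lemma 2.1** *Let $U$ be generically $I$-learnable. Then there are a machine $M$ and a condition $p_0$ with the following properties, where $\xi\in p_0$ is called good if $M$ $I$-learns $U$ with $O_\xi$.*

*(a) If a condition $p\subseteq p_0$ allows $u$, then $u\subseteq O_\xi$ for some good $\xi\in p$. In particular, every such $p$ contains a good point.*

*(b) Let $W_0,W_1,\ldots$ be sets of pieces. Suppose that for each good $\xi$ there is an $n$ such that $O_\xi$ extends no member of $W_n$. Then some condition $p\subseteq p_0$ avoids some $W_n$.*

*Any subcondition of $p_0$ may be used in place of $p_0$.*

**Proof** Since $U$ is countable, the set of points at which a given machine learns $U$ is Borel. There are countably many machines, so one of these sets is nonmeager and hence comeager in some condition $p_0$. It is then also comeager in every subcondition.

For (a), the set $\{\xi\in p:u\subseteq O_\xi\}$ is open and nonempty, so it contains a good point. For (b), the sets $\{\xi\in p_0:O_\xi\text{ extends no member of }W_n\}$ are closed and their union is nonmeager. So one of them includes a condition. ∎

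A set $\mathcal O$ of oracles *surveys* a condition $p_0$ if with each $O\in\mathcal O$ one can associate sets $\mathcal K_0,\mathcal K_1,\ldots$ of subconditions of $p_0$, called *cells* and possibly empty, such that:

- **(S1)** Every subcondition of $p_0$ includes a member of some cell.
- **(S2)** If $W$ hits a cell, then so does a finite subset of $W$.
- **(S3)** One algorithm, the same for all $O\in\mathcal O$, enumerates relative to $O$ exactly the pairs $(j,W)$ such that $W$ is finite and hits $\mathcal K_j$.

The survey is *linked* if it also satisfies:

- **(S4)** For $p,q$ in the same cell there is a condition $r\subseteq p_0$ such that every piece allowed by $r$ is allowed by both $p$ and $q$.

The set $\mathcal O$ surveys the frame if every condition has a subcondition which it surveys. If all cells are singletons, then (S2) and (S4) hold automatically.

**Theorem 2.2** *Suppose that $\mathcal O$ surveys a frame in which $U$ is generically $I$-learnable, where $I$ is* Ex *or* BC*. Then one machine $I$-learns $U$ with every $O\in\mathcal O$. If the surveys are linked, this also holds for* NV*.*

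**Proof** Take $M$ and a surveyed $p_0$ as in Lemma 2.1. Let $O\in\mathcal O$ and $f\in U$. By (S2) and (S3), if an enumerable set of pieces hits a cell, then this fact is eventually discovered with the help of $O$.

**(a) Ex-learning.** Let
$$W(n,e)=\{u:(\exists m\ge n)\,[M^u(f{\restriction}m){\downarrow}\ne e]\}.$$
These sets are uniformly enumerable from $f$. A triple $(j,n,e)$ is *refuted* when it is discovered that $W(n,e)$ hits $\mathcal K_j$. On input $f{\restriction}s$, the new learner searches for refutations for $s$ steps, using the available data. It outputs the component $e$ of the least triple not yet refuted.

By Lemma 2.1(b) and (S1), some triple is never refuted. So the learner converges to the component $e$ of the least such triple $(j,n,e)$. Some $p\in\mathcal K_j$ avoids $W(n,e)$. At a good point of $p$, the machine $M$ converges on $f$ to $e$. Hence $\varphi_e=f$.

**(b) BC-learning.** Let $W(n)$ consist of the pieces $u$ such that, for some $m\ge n$ and some $z$, the output $M^u(f{\restriction}m)$ is an index $e$ with $\varphi_e(z){\downarrow}\ne f(z)$. As in (a), the learner finds in the limit a pair $(j,n)$ such that some $p\in\mathcal K_j$ avoids $W(n)$.

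On input $f{\restriction}s$, with current pair $(j,n)$, it records what $s$ steps of enumeration reveal of

- the finite sets $W$ which hit $\mathcal K_j$, and
- the pairs $(u,e)$ such that $e=M^u(f{\restriction}m)$ is an index for some $m\ge n$.

It outputs the following program, which contains these finite records and needs no oracle.

> On input $z$, search for a number $y$ and a recorded set $W$ such that every $u\in W$ occurs in a recorded pair $(u,e)$ with $\varphi_e(z)=y$. Output $y$.

Suppose that $(j,n)$ has reached its limit. Every recorded $W$ contains a piece allowed by $p$, and this piece is not in $W(n)$. So the program can only output $f(z)$.

Every member of $\mathcal K_j$ contains a good point. Hence $\mathcal K_j$ is hit by the set of pieces $u$ for which some $M^u(f{\restriction}m)$ with $m\ge n$ is an index of $f$. By (S2) finitely many of these pieces suffice. Once this finite set and the corresponding pairs are recorded, the program is total.

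**(c) NV-learning.** By (F2) there is a machine $\Phi$ which computes a cover of $U$ at every good point, and it suffices to compute a cover of $U$ from $O$. Its rows are called $G_{j,i}$. To define $G_{j,i}(z)$, put
$$V^=_y=\{u:\Phi^u(i,z)=y\},\qquad V^{\ne}_y=\{u:\Phi^u(i,z){\downarrow}\ne y\}.$$

For each $y$, at least one of these two sets hits $\mathcal K_j$. Indeed, suppose that $p\in\mathcal K_j$ avoids $V^{\ne}_y$. Let $q\in\mathcal K_j$ and take $r$ from (S4). Since $r$ contains a good point, it allows a piece $u$ with $\Phi^u(i,z){\downarrow}$. Both $p$ and $q$ allow $u$, so $q$ allows a member of $V^=_y$.

The set $\bigcup_yV^=_y$ hits $\mathcal K_j$. Find a finite subset which does so, and let $Y$ be the set of values of $\Phi^u(i,z)$ on this subset. For each $y\in Y$, wait until $V^=_y$ or $V^{\ne}_y$ is discovered to hit $\mathcal K_j$, and accept $y$ if $V^=_y$ is discovered first. Let $G_{j,i}(z)$ be the least accepted number, or 0 if there is none. This defines a total array.

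Now apply Lemma 2.1(b) to the sets $W_i=\{u:(\exists z)\,[\Phi^u(i,z){\downarrow}\ne f(z)]\}$. Together with (S1), it gives $j,i$ and a condition $p\in\mathcal K_j$ which avoids $W_i$. For these $j,i$ and each $z$, the condition $p$ shows that $f(z)\in Y$, that $V^{\ne}_{f(z)}$ does not hit $\mathcal K_j$, and that no $V^=_y$ with $y\ne f(z)$ hits $\mathcal K_j$. Thus $G_{j,i}=f$. ∎

The remaining criteria need less. Once Lemma 2.1 is available, the argument of [11, Theorem 2.2] applies.

**Theorem 2.3** *Let $I$ be* Fin, PFin *or* PEx*, and let $U$ be generically $I$-learnable in a frame. Suppose that every condition has a subcondition whose allowed pieces are enumerated by one algorithm relative to all $O\in\mathcal O$. Then one machine $I$-learns $U$ with every $O\in\mathcal O$.*

**Proof** Take $M$ and such a condition $p_0$ as in Lemma 2.1. By part (a), every computation $M^u(\sigma)$ with $u$ allowed by $p_0$ also takes place at a good point.

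For Fin and PFin, search for an allowed $u$ and a prefix $\sigma$ of the input such that $M^u(\sigma)$ is an index. Output "?" until one is found, and the first index found from then on. On $f\in U$ the search succeeds and the index is correct. In the case of PFin, every index found on any input belongs to a total function.

For PEx, enumerate all indices $M^u(\sigma)$ with $u$ allowed and $\sigma$ arbitrary. They belong to total functions and include an index of each member of $U$. On input $\tau$, output the first index which is enumerated within $|\tau|$ steps and is consistent with $\tau$, or "?" if there is none. ∎

## 3 Lists

The oracle may describe one class while the learner is asked to learn another. The positive results for lists and classifiers hold in this generality.

**Theorem 3.1** *Let $I$ be any of the six criteria. If $U\in I[F]$ for every list $F$ of $S$, then one machine $I$-learns $U$ with every list of $S$. In particular, $I\langle\mathrm{List}\rangle=I[\mathrm{List}]$.*

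**Proof** The *list frame* of $S$ is $S^{\mathbb N}$, where $O_\xi$ is the array with rows $\xi_0,\xi_1,\ldots$ For each $f\in S$, the points having $f$ as a coordinate form a dense open set. So $O_\xi$ is a list of $S$ for comeagerly many $\xi$, and $U$ is generically $I$-learnable.

Every condition has a subcondition $p_0$ which fixes exactly the first $m_0$ rows, for some $m_0$. These rows are recursive, so programs for them can be built into an algorithm.

Let $F$ be any list of $S$. For each finite sequence $r_1,\ldots,r_n$, including the empty one, form the singleton cell whose condition continues the rows of $p_0$ by $F_{r_1},\ldots,F_{r_n}$. These cells satisfy (S1). Such a condition allows $u$ iff $u$ agrees with the fixed rows and each remaining row of $u$ is contained in some row of $F$. This is uniformly enumerable relative to $F$, which gives (S3). Theorems 2.2 and 2.3 now apply. ∎

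So whenever a class is not in Ex[List], it has one list relative to which it is not Ex-learnable at all.

## 4 Predictors

Every class is in NV[Predictor] by definition. For Fin, PFin and PEx, predictors do not help robust learners [11, Theorem 4.2]. This remains true without robustness.

**Theorem 4.1** *If $I$ is* Fin, PFin *or* PEx*, then $I\langle\mathrm{Predictor}\rangle=I[\mathrm{Predictor}]=I$.*

**Proof** Let $S\in I\langle\mathrm{Predictor}\rangle$. Every list of REC is a cover of $S$, so $S$ is generically $I$-learnable in the list frame of REC. A condition of this frame allows exactly the pieces which agree with its fixed rows, and this is decidable. Apply Theorem 2.3 with a recursive oracle. ∎

The next theorem is the main result.

**Theorem 4.2** *For every $k\in\{1,2,\ldots,\infty\}$ there is a class $S\subseteq\mathrm{REC}$ with the following properties.*

*(a) Every predictor for $S$ is high. If $k$ is finite, then there are $k+1$ machines such that, with each predictor for $S$, one of them* Ex*-learns* REC*.*

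*(b) For every finite set of at most $k$ machines there are a predictor $P$ for $S$ and a function $f\in S$ such that none of these machines* BC*-learns $f$ with $P$.*

The idea is the following. Each strategy $\beta$ of a priority construction tries to make one machine err, and it builds a function $h_\beta$ which can be recognized by a $\Pi^0_1$ test. If $\beta$ acts infinitely often, then $h_\beta$ is recursive and is put into $S$. Otherwise $h_\beta$ encodes the halting problem and is left out. This "recursive or complete" alternative is familiar from movable marker constructions for index sets [17].

A cover which contains none of the omitted functions reveals the outcomes of the strategies and is therefore high. A cover which contains one of them is high because of that function. But the decoding of $h_\beta$ uses the number of strategies in the team of $\beta$ which act infinitely often. This gives $k$ further cases.

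**Proof** By (F2) it suffices to prove both statements for covers in place of predictors.

**Nodes and strategies.** Let $T_0,T_1,\ldots$ effectively list all nonempty finite sets of at most $k$ machine indices. A *node* of length $i$ is a sequence
$$b=((E_0,n_0),\ldots,(E_{i-1},n_{i-1}))\quad\text{with }E_l\subseteq T_l\text{ and }n_l\in\mathbb N.$$
The *strategies of* $b$ are the pairs $(b,j)$ with $j\in T_i$. Strategies of proper extensions of $b$ are *below* $b$. A strategy $(b{\restriction}l,j)$ with $l<i$ is *above* $b$. The node $b$ *trusts* this strategy if $j\in E_l$, and otherwise gives it the *deadline* $n_l$.

The odd numbers are called *tasks*. They are distributed recursively among the strategies so that each strategy receives infinitely many. A strategy *acts* when one of its tasks acts, as defined below.

Fix a recursive enumeration without repetitions of
$$H=\{2\langle e,x\rangle:\varphi_e(x){\downarrow}\},$$
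where the pairing function is monotone in both arguments. Numbers appear only at even stages, at most one per stage, and $2\langle e,x\rangle$ does not appear before stage $\varphi_e(x)$.

Each stage $s\ge1$ has at most one *event*. At an even stage it is the number which appears in $H$, and at an odd stage it is the task which acts.

The node $b$ is *alive* at stage $s$ if $s>n_l$ for all $l<i$ and, up to and including stage $s$, no strategy has acted after the deadline which $b$ gives it. The stages at which a node is alive form an interval.

**Construction.** Each task is *open* or *done*, and initially all are open. There is a function $f_b$ for each node $b$, and there are two functions $h_\beta,g_\beta$ for each strategy $\beta$. All of them are initially zero everywhere. At any moment,

- $t_\beta$ is the least open task of $\beta$;
- $\rho(y)$ is the maximum of $y$ and the stages so far which had an event $\le y$.

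For each node $b$, the array $A^b$ has the following rows, in a fixed order which is recursive uniformly in $b$:

- $f_a$ for all nodes $a$;
- $h_\beta$ for the strategies of $b$ and the strategies trusted by $b$;
- $g_\beta$ for the strategies below $b$.

At an odd stage $s$, the task $t=t_\alpha$ of $\alpha=(b,j)$ *requires attention* if there are $m,x,e$ with $t\le m\le x<s$ and $\rho(t)\le x$ such that:

1. With the current $A^b$ as oracle and the current $f_b{\restriction}m$ as input, $M_j$ outputs the index $e$ within $s$ steps, and $\varphi_e(x)$ converges within $s$ steps.
2. This computation of $M_j$ queries rows only at arguments below $x$. For each $\beta$ trusted by $b$, it queries the row $h_\beta$ only at arguments below $t_\beta$.

The least task which requires attention, if there is one, acts with its least triple $(m,x,e)$.

If stage $s$ has an event $y$, then the following steps are carried out. In them, $\rho$ and the least open tasks have their values from the beginning of the stage.

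- *Diagonalizing.* If $y$ is a task of $(b,j)$ acting with $(m,x,e)$, set $f_b(x)=1$ if $\varphi_e(x)=0$, and $f_b(x)=0$ otherwise.
- *Publishing.* For each $\beta$ whose node is alive and which satisfies $y\le t_\beta$, replace $g_\beta$ by the current $h_\beta$.
- *Stamping.* For each $\beta$ whose node $c$ is alive, set $h_\beta(\rho(y))=s$ provided that $y>t_\beta$, that $t_\beta<t_\alpha$ for all $\alpha$ trusted by $c$, and that $y$ is not a task of a strategy of $c$.
- *Updating.* If $y$ is a task, declare it done. In any case declare all tasks greater than $y$ open.

The values of all these functions at the end of a given stage are uniformly recursive.

**(I) The class $S$.** An even number is an event at most once, and a task can act again only after a smaller event. By induction each number is an event only finitely often. So each $\rho(y)$ and the status of each task settle.

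A change of $f_b(z)$ or $h_\beta(z)$ requires an event $\le z$, so these values settle too. The value $g_\beta(z)$ is nondecreasing and bounded by $h_\beta(z)$, so it also settles. Unless a stage is mentioned, $f_b$, $h_\beta$, $g_\beta$ and $A^b$ now denote the limits.

Call a strategy *active* if it acts infinitely often, and *passive* otherwise. A task which stays open blocks all larger tasks of its strategy. So if $\alpha$ is active, then each of its tasks is finally done and $t_\alpha\to\infty$. If $\alpha$ is passive, then $t_\alpha$ is eventually nonincreasing and hence eventually constant.

At the end of every stage, $\rho(t_\alpha)$ is at least the last stage at which $\alpha$ has acted. To see this, let that action be by the task $t$. If $t\le t_\alpha$, the claim is immediate. Otherwise $t_\alpha$ was done when $t$ acted, and has since been reopened by a smaller event.

Consequently, after $\alpha=(b,j)$ acts at stage $s$, all later stamps on $h_\alpha$ and all later changes which $\alpha$ makes to $f_b$ are at arguments $\ge s$. So $h_\alpha$ is recursive for active $\alpha$. Every $f_b$ is recursive as well. Indeed, fix a stage after which no passive strategy of $b$ acts. Beyond this stage, $f_b(z)$ is final as soon as each active strategy of $b$ has acted at a stage greater than $z$.

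The *true* nodes are defined inductively. The empty node is true. If $b$ is true, then so is its extension by $(E,n)$, where $E=\{j:(b,j)\text{ is active}\}$ and $n$ is the last stage at which a passive strategy of $b$ acts, or 0 if there is none. A true node is alive at almost all stages and trusts exactly the active strategies above it. Put
$$S=\{f_b:b\text{ is true}\}\cup\{h_\beta:\beta\text{ is an active strategy of a true node}\}.$$

If $\beta$ is an active strategy of a true node, then every sufficiently late action of $\beta$ publishes $h_\beta$, so $g_\beta=h_\beta$. It follows that $A^b$ is a cover of $S$ for every true node $b$.

**(II) Passive strategies.** *Let $b$ be true and $\alpha=(b,j)$ passive. Then, for almost all $m$, any index which $M_j$ outputs on $f_b{\restriction}m$ with oracle $A^b$ computes a function with finite domain.*

Let $t$ be the final value of $t_\alpha$. Suppose that for some $m\ge t$ the output is an index $e$ such that $\varphi_e$ has infinite domain. Choose $x$ in this domain greater than $m$, the final $\rho(t)$ and all arguments queried.

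At all sufficiently late stages, the input and the queried values are final. Every $\beta$ trusted by $b$ is active, so $t_\beta$ eventually exceeds all arguments queried. Thus $t$ requires attention at almost all odd stages. This gives infinitely many events $\le t$, a contradiction.

**(III) Active strategies.** *Let $\alpha=(b,j)$ be active. Then $M_j$ with oracle $A^b$ outputs a wrong index on infinitely many prefixes of $f_b$.*

Let $t$ be any task of $\alpha$, and let it act for the last time at stage $s$, with the triple $(m,x,e)$. Since $m\ge t$, it suffices to show that the computation of $M_j$ and the inequality $f_b(x)\ne\varphi_e(x)$ are preserved.

The task $t$ is finally done, so no event $\le t$ occurs after stage $s$. Every later event $y$ therefore has $\rho(y)\ge s$. Hence all later changes to the functions $f_a$ and $h_\beta$ are at arguments $\ge s>x$.

At stage $s$ itself, $f_b$ changes only at $x$, which is neither queried nor part of the input. No function $h_\beta$ of a strategy of $b$ is stamped. If $\beta$ is trusted by $b$, then $h_\beta$ can be stamped only at $\rho(t)\ge t>t_\beta$, where it was not queried.

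It remains to consider the rows $g_\beta$, where $\beta$ belongs to a node $c$ properly extending $b$. Suppose that $g_\beta(z)$ changes at a stage $s'\ge s$ for some $z<s$. Let $s''$ be the last stage before $s'$ at which $h_\beta(z)$ was stamped. Since $z<s$, the bound on later changes gives $s''\le s$.

The node $c$ is alive from $s''$ to $s'$, and $h_\beta$ is not published at any stage in $[s'',s')$. So all events at these stages exceed $t_\beta$. Hence, from the beginning of $s''$ to the beginning of $s'$, the number $t_\beta$ has a constant value $\tau$ and no task $\le\tau$ changes its status. The event at stage $s'$ is at most $\tau$. There are two cases.

- $s'>s$. Then $s\in[s'',s')$, so $t>\tau$. The event at $s'$ is thus smaller than $t$, which is impossible.
- $s'=s$. Then $t\le\tau$. Since $c$ is alive at a stage at which $\alpha$ acts, $c$ trusts $\alpha$. The stamp at $s''$ therefore required $t_\alpha>\tau$, and this still holds at the beginning of stage $s$. But at that moment $t_\alpha=t\le\tau$, a contradiction.

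This proves (III).

Statement (b) now follows. Given the set $T_i$, let $b$ be the true node of length $i$. By (II) and (III), no machine with index in $T_i$ BC-learns $f_b\in S$ with the cover $A^b$.

**(IV) Witnesses.** For (a), machines $\Delta_*$ and $\Delta_q$, $0\le q<k$, are given such that with each cover $A$ of $S$ one of them computes a dominating function. By (F1) this suffices.

Say that $\beta$ is *ready* at a stage if

- its node $c$ is alive,
- $t_\beta<t_\alpha$ holds at the beginning of the stage for all $\alpha$ trusted by $c$, and
- the event of the stage, if any, exceeds this value of $t_\beta$.

A strategy does not act while it is ready. A passive strategy of a true node is ready at almost all stages.

A *witness* for $A$ is a triple $w=(\beta,r,s_0)$ such that $A_r=h_\beta$ and $\beta$ is ready at all stages $s\ge s_0$. Here $\beta$ may belong to any node.

The value $h_\beta(z)$ is the last stage at which $z$ is stamped, or 0 if there is none. So $A_r=h_\beta$ iff, for all $z$ and all $s\ge A_r(z)$, the value of $h_\beta(z)$ after $s$ stages is $A_r(z)$. Hence "$A_r=h_\beta$" and "$w$ is a witness" are uniformly $\Pi^0_1$ relative to $A$.

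**(V) Covers without a witness.** In this case a strategy $\beta$ of a true node is active iff $h_\beta$ is a row of $A$. The latter statement is $\Sigma^0_2$ relative to $A$, and passivity is $\Sigma^0_2$. So the jump $A'$ can decide which strategies of a given true node are active. It can then find the last actions of the passive ones and thus the next true node. This procedure does not depend on $A$.

Given $e$, find a machine $M_j$ which always outputs $e$, a number $i$ with $T_i=\{j\}$, and the true node $b$ of length $i$. If $(b,j)$ is passive, then $\varphi_e$ has finite domain by (II). If it is active, then $\varphi_e$ has infinite domain, because a task $t$ acts only with some $x\ge t$ in this domain.

Totality is many-one reducible to having infinite domain. So one algorithm decides totality relative to $A'$ for all covers $A$ in this case. The Limit Lemma gives, uniformly, an $A$-recursive $\{0,1\}$-valued function $a(e,s)$ which converges to 1 if $\varphi_e$ is total and to 0 otherwise.

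On input $x$, let $\Delta_*$ output the least $s>x$ such that, for each $e\le x$, either $a(e,s)=0$ or $\varphi_e(x)$ converges within $s$ steps to a value at most $s$. This function is total and dominating.

**(VI) Covers with a witness.** Consider all nodes which have a strategy occurring in a witness for $A$. Let $q$ be the least number of active strategies of such a node. The strategy in a witness is passive, so $q<k$.

For any triple $w=(\beta,r,s_0)$ and any $y$, let $d_w(y)$ be the least $s\ge\max\{s_0,y\}$ such that one of the following holds.

- Within $s$ steps it is discovered that $w$ is not a witness.
- At the end of stage $s$, at least $q$ strategies $\alpha$ of the node of $\beta$ have $t_\alpha>y$, and the current $h_\beta$ agrees with $A_r$ on all arguments up to the current $\rho(y)$.

If $w$ is not a witness, then the first alternative eventually holds. If $w$ is a witness, then the second one does, since the node has at least $q$ active strategies, $\rho(y)$ settles and $h_\beta$ converges to $A_r$. So, with triples coded as numbers,
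$$d(x)=\sum_{w\le x}d_w(2\langle x,x\rangle)$$
is total. It is computed from $A$ by a machine $\Delta_q$ which depends only on $q$.

Fix a witness $w=(\beta,r,s_0)$ whose node $c$ has exactly $q$ active strategies. Let $y$ be so large that no passive strategy $\alpha$ of $c$ acts after stage $y$ or ever has $t_\alpha>y$. Put $s=d_w(y)$. The $q$ strategies found at stage $s$ are then precisely the active strategies of $c$.

No event $\le y$ occurs after stage $s$. Otherwise let $y'\le y$ be the first one, at stage $s'$. Until then, the tasks $\le y$ keep their status and $z=\rho(y')$ keeps its value. The event $y'$ is not a task of a strategy of $c$, since the passive ones have stopped acting and the active ones have no open task $\le y$. As $\beta$ is ready at $s'$, the value $h_\beta(z)$ is set to $s'$. But $z\le\rho(y)$ held at the end of stage $s$, so $h_\beta(z)$ already had its final value $A_r(z)\le s$. This is a contradiction, because $h_\beta(z)$ never decreases.

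So for all sufficiently large $x$ and all $e\le x$ with $\varphi_e(x){\downarrow}$, the number $2\langle e,x\rangle$ appears in $H$ by stage $d_w(2\langle x,x\rangle)$. By the choice of the enumeration, $\varphi_e(x)\le d(x)$. Thus $d$ is dominating. ∎

Every Ex-learner is a BC-learner, so the upper and lower bounds match for both criteria.

**Corollary 4.3** $\mathrm{Ex}\langle\mathrm{Predictor}\rangle\not\subseteq\mathrm{BC}[\mathrm{Predictor}]$. *For learning from predictors under* Ex *and under* BC*, the class in Theorem 4.2 has multiplicity $k+1$ if $k$ is finite, and multiplicity $\infty$ otherwise.*

Every list of such a class is a cover and hence high. By Theorem 3.1, one machine learns REC from all these lists. So the need for several machines comes entirely from the freedom of a predictor to predict functions outside the class.

## 5 Classifiers

A classifier determines its class exactly, but it does not supply members of the class from which conditions could be formed. It does supply compact sets of candidates. Since $\mathbb N^{\mathbb N}$ is not compact, functions are replaced by their sets of prefixes, and finite strings are admitted as limits.

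**Theorem 5.1** *Let $I$ be any of the six criteria. If $U\in I[C]$ for every classifier $C$ for $S$, then one machine $I$-learns $U$ with every classifier for $S$. In particular, $I\langle\mathrm{Classifier}\rangle=I[\mathrm{Classifier}]$. For* Fin, PFin *and* PEx *this machine needs no oracle.*

**Proof** A tree is a possibly empty subset of $\mathbb N^*$ which is closed under prefixes. Let $\mathcal Y$ consist of the finite unions of sets $\{\sigma:\sigma\preceq g\}$ with $g\in S\cup\mathbb N^*$, including the empty union. This is a countable set of recursive trees, and all their infinite branches are in $S$.

**The frame.** A point $\xi$ has a coordinate $R_i\in\mathcal Y$ for each $i$. For each $i,n$ it also has a coordinate $D_{i,n}$, which is a finite set of strings of length $n$. Let $O_\xi(i,\sigma)=1$ if $\sigma\in R_i\cup D_{i,|\sigma|}$, and $O_\xi(i,\sigma)=0$ otherwise.

For comeagerly many $\xi$, every member of $S$ is a branch of some $R_i$, and for every $i$ infinitely many $D_{i,n}$ are empty. For such $\xi$ and every total function $g$,
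$$g\in S\iff(\exists i)(\forall\sigma\preceq g)\,[O_\xi(i,\sigma)=1].$$
Let $\kappa(\sigma)$ be the least $i$ such that $i=|\sigma|$ or $O_\xi(i,\tau)=1$ for all $\tau\preceq\sigma$. Along any $g$ the function $\kappa$ is nondecreasing, and it is bounded iff $g\in S$. So assigning 1 to $\sigma a$ exactly when $\kappa(\sigma a)=\kappa(\sigma)$ gives an $O_\xi$-recursive classifier for $S$. Hence $U$ is generically $I$-learnable.

A condition has *size* $m$ if it fixes exactly the $R_i$ and $D_{i,n}$ with $i,n<m$. Every condition has subconditions of all sufficiently large sizes. A condition of size $m$ allows $u$ iff $u$ is $\{0,1\}$-valued and the following hold for all $(i,\sigma)$ in its domain with $i<m$:

- if $|\sigma|<m$, then $u(i,\sigma)=1$ exactly when $\sigma\in R_i\cup D_{i,|\sigma|}$;
- if $|\sigma|\ge m$ and $\sigma\in R_i$, then $u(i,\sigma)=1$.

All other values can be arranged by choosing the free coordinates. For a fixed condition this test is decidable. So Theorem 2.3 settles Fin, PFin and PEx without an oracle.

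**The survey.** Let $p_0$ have size $m_0$, and let $C$ be any classifier for $S$. Let $\mathcal Y_l$ be the set of all trees $R$ such that

- $R$ does not contain $l+1$ pairwise incomparable strings, and
- $C(\sigma)=1$ for all $\sigma\in R$ with $|\sigma|\ge l$.

This is a closed subset of the compact space $\{0,1\}^{\mathbb N^*}$. It is a $\Pi^0_1$ class relative to $C$, uniformly in $l$ and $C$.

Each member of $\mathcal Y$ lies in $\mathcal Y_l$ for large $l$. Conversely, a tree in $\mathcal Y_l$ has at most $l$ maximal chains. For, given $l+1$ of them, one could choose in each a string lying in none of the others, and these strings would be pairwise incomparable. Each maximal chain consists of the prefixes of a string or of a function on which $C$ converges to 1. Hence $\bigcup_l\mathcal Y_l=\mathcal Y$.

A cell is specified by the following finite data: numbers $m\ge m_0$ and $l$, sets $D_{i,n}$ for $i,n<m$ in agreement with $p_0$, and finite sets $B_i$ of strings for $m_0\le i<m$. The cell consists of all subconditions of $p_0$ of size $m$ which have these $D_{i,n}$ and satisfy
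$$R_i\in\mathcal Y_l\quad\text{and}\quad\{\sigma\in R_i:|\sigma|<m\}=B_i\qquad\text{for }m_0\le i<m.$$
Every subcondition of $p_0$ of size $m\ge m_0$ lies in a cell, so (S1) holds.

Viewed as a set of tuples $(R_{m_0},\ldots,R_{m-1})$, a cell is a compact $\Pi^0_1$ class relative to $C$. The tuples which pass the above test for a piece $u$ form a clopen set. This set can be computed from $u$, the data of the cell and programs for the trees fixed by $p_0$. A set $W$ hits the cell iff the clopen sets of its members cover the cell. Compactness gives (S2) and (S3).

Finally, let $p,q$ be in the same cell. Form $r$ by keeping the $D_{i,n}$ and taking, for each $i<m$, the union of the trees $R_i$ of $p$ and $q$. Then $r$ is a subcondition of $p_0$, and its trees have the same strings of length below $m$ as those of $p$ and $q$. By the test above, every piece allowed by $r$ is allowed by $p$ and by $q$. This is (S4), and Theorem 2.2 settles Ex, BC and NV. ∎

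Under Ex, classifiers are in general strictly weaker than lists [11, Theorems 5.4 and 5.5]. The difference disappears for many classes, including every class of $\{0,1\}$-valued functions in which each binary string has an extension.

**Theorem 5.2** *Let $S$ consist of $\{0,1\}$-valued functions, and let the set of prefixes of its members be recursively enumerable. Then, under* Ex *and under* BC*, the same classes are robustly learnable from the lists of $S$ as from the classifiers for $S$.*

**Proof** A fixed algorithm turns lists into classifiers [11, Section 5], which gives one direction. For the other, a class learnable from the lists of $S$ is generically learnable in the list frame. By Theorem 2.2 it suffices to show that the classifiers survey this frame.

Let $p_0$ fix an initial segment of the rows, and let $C$ be a classifier for $S$. The sets
$$Z_l=\{g\in\{0,1\}^{\mathbb N}:(\forall n\ge l)\,[C(g{\restriction}n)=1]\}$$
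are compact, are uniformly $\Pi^0_1$ relative to $C$, and have union $S$. For each $m,l$, form the cell of all conditions which continue $p_0$ by $m$ rows from $Z_l$. These cells satisfy (S1).

Such a condition allows $u$ iff $u$ agrees with the fixed rows and each remaining row of $u$ is contained in a member of $S$. The first requirement defines a computable clopen set of $m$-tuples. The second does not depend on the tuple and is recursively enumerable by hypothesis. Compactness again gives (S2) and (S3). ∎

## 6 Martingales

For Ex, the next theorem is already contained in the proof of [11, Theorem 6.1], which rests on a result of Slaman and Solovay [15]. Section 2 gives one argument for all criteria.

**Theorem 6.1** *For each of the six criteria, $I\langle\mathrm{Martingale}\rangle=I[\mathrm{Martingale}]=I$.*

**Proof** Let $S\in I\langle\mathrm{Martingale}\rangle$. The points of the frame are the functions $\xi:\mathbb N^*\to\mathbb N$, and $O_\xi$ is the martingale which at $\sigma$ stakes half of its capital on $\xi(\sigma)$. For each $f\in S$ and each $n$, the points whose martingale exceeds $n$ somewhere along $f$ form a dense open set. So $S$ is generically $I$-learnable.

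The conditions are finite objects, and the pieces which a condition allows can be enumerated uniformly without an oracle. Taking each subcondition as a singleton cell gives linked surveys by a recursive oracle. Theorems 2.2 and 2.3 yield $S\in I$. ∎

The results together answer the question of the introduction in all twenty-four cases.

**Theorem 6.2** *The multiplicities which occur are exactly those in the following table.*

| | Fin, PFin, PEx | NV | Ex, BC |
|---|:---:|:---:|:---:|
| List | 1 | 1 | 1 |
| Predictor | 1 | 1 | $1,2,3,\ldots,\infty$ |
| Classifier | 1 | 1 | 1 |
| Martingale | 1 | 1 | 1 |

*In particular, robustness is a restriction precisely for explanatory and behaviourally correct learning from predictors.*
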